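# Multiple-Timescales Reinforcement Learning and the Index of Nash Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which Nash equilibria of a generic normal form game can be learned by a model-free actor–critic algorithm with several timescales per player. Each critic is linear in a set of features, and each feature has its own learning rate. In almost every game, with any number of players, an equilibrium is asymptotically stable for some choice of features, temperatures and rates if and only if its index is $+1$. Almost every game therefore has a learnable equilibrium. If the players draw their parameters privately at random, every equilibrium of index $+1$ is the exact limit of play with positive probability. For two players we also classify the equilibria that suitable smoothing functions make stable under the original dynamics of Leslie and Collins. A four-player example shows that one timescale per player does not suffice in general.

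## 1 Introduction

Leslie and Collins [15] showed that reinforcement learners who adapt at different rates can reach equilibrium in games where equal rates produce cycles. Their examples were Shapley's game and $N$-player matching pennies, and each needed its own argument. They left open how far the idea extends, even for two players.

There is a known obstacle. Each equilibrium of a generic game has index $+1$ or $-1$, and those of index $-1$ are unstable under wide classes of adjustment processes [3]. At least one equilibrium has index $+1$. The natural goal is therefore to show that every equilibrium of index $+1$ can be learned. We prove this for almost every finite game (Theorem 4). As in [15], a player stores one mixed strategy and one vector of action values, and observes only their own actions and rewards.

The proof views the separation of timescales as Gaussian elimination on the Jacobian, so that stability follows when all leading principal minors are positive. To control these minors we interleave the timescales of the players. A critic that has settled in all directions but one reacts to components of the reward that are irrelevant to best responses. The features can be chosen to give this reaction the sign we need. Only the full determinant cannot be changed in this way, and its sign is the index.

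The result is local, and the stabilising parameters depend on the game. Drawing them at random gives one rule for all games, but its probability of success may be very small.

Section 2 gives the algorithm and the main theorem, and proves necessity. Sections 3 and 4 prove sufficiency. Section 5 treats the original dynamics of [15] in two-player games, and Section 6 contains examples.

### 1.1 Related work

Mixed equilibria are often unstable under standard learning rules. Ellison and Fudenberg [5] showed that in $3\times3$ games stability under smooth fictitious play can depend on the perturbation. Hofbauer and Hopkins [13] proved that a mixed equilibrium of a two-player game is stable for all smoothing functions exactly in the rescaled zero-sum case, and is always unstable in partnership games. Section 5 determines when it is stable for some smoothing functions. Hart and Mas-Colell [11] showed that uncoupled dynamics on the strategies alone cannot be Nash-convergent in general.

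The proposal that index $+1$ characterises learnability goes back to Hofbauer [12]; see also McLennan [17]. Govindan, Laraki and Pahl [9] proved a static counterpart. Du [4] recently showed that, in generic symmetric two-player games, a symmetric equilibrium of index $+1$ is stable under some myopic adjustment dynamics. Our theorem concerns a different class of dynamics, generated by a payoff-based algorithm, and needs neither symmetry nor a bound on the number of players.

Toonsi and Shamma [23], following Shamma and Arslan [21], stabilise any regular completely mixed equilibrium by uncoupled dynamics with auxiliary states. They show that no single design works in all games, and that some equilibria require internally unstable components. They ask which equilibria can be learned by natural dynamics, in particular by dynamics that find a best response in a stationary environment. Our dynamics have that property, and we answer the question for them in generic games. Random-search procedures such as that of Germano and Lugosi [8] converge globally in generic games, by a quite different mechanism.

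We borrow several tools. The importance-weighted critic is from [16]. The use of a moving reference strategy to remove the bias of smoothing appears in [18]. Stabilisation through leading minors is due to Fisher and Fuller [7], and Lemma 6 is a nonlinear form of their theorem in the style of [20]. Lemma 8 is essentially contained in Ballantine's work on products of positive definite matrices [1]. The new step is the interleaving construction of Section 4.

### 1.2 Preliminaries

There are $N\ge2$ players. Player $i$ has a finite set $A^i$ of at least two actions and a reward function $r^i$, extended multilinearly to mixed strategies. "Almost every game" refers to Lebesgue measure on the rewards, for fixed action sets. Put $V_i=\mathbb R^{A^i}$ and $V=\bigoplus_iV_i$. The vector of action values against a joint strategy $\pi$ is
$$\bar Q^i(\pi)=r^i(\cdot,\pi^{-i})\in V_i .$$

Fix a joint strategy $x$. Let $T_i\subset V_i$ consist of the vectors that sum to zero and vanish off the support of $x^i$. Put $d_i=\dim T_i$, $Z_i=T_i^\perp$ and $T=\bigoplus_iT_i$. Thus $Z_i$ consists of the vectors that are constant on the support. The matrix
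$$H_i=\operatorname{diag}(x^i)-x^i(x^i)^\top$$
is positive definite on $T_i$ and vanishes on $Z_i$.

Let $J:T\to V$ be the derivative of $\bar Q$ at $x$, restricted to $T$. Its blocks $J_{ij}:T_j\to V_i$ satisfy $J_{ii}=0$. Let $G:T\to T$ be $J$ followed by orthogonal projection onto $T$.

A Nash equilibrium $x$ is *regular* if every unused action is strictly inferior and $G$ is invertible. Its *index* is then the sign of $\det(-G)$, taken to be $+1$ when $T=0$.

**Theorem 1 (Harsanyi [10], Ritzberger [19])** *Almost every game has finitely many Nash equilibria, all regular, and their indices sum to $+1$.*

Suppose a matrix is partitioned into blocks and its leading principal block submatrices are invertible. It then factors uniquely as $LU$, where $L$ is block lower triangular and $U$ is block upper triangular with identity diagonal blocks. The diagonal blocks of $L$ are its *pivots*. For blocks of size one they are the ratios of successive leading principal minors. A matrix is *positive stable* if all its eigenvalues have positive real part.

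We use the following special case of a standard non-convergence theorem.

**Theorem 2 (Brandière and Duflo [2])** *Let $y_{n+1}=y_n+n^{-1}(F(y_n)+\xi_{n+1})$ with $\mathbb E(\xi_{n+1}\mid\mathcal F_n)=0$. Suppose $F$ is smooth near a zero $y^*$, and $DF(y^*)$ has an eigenvalue with positive real part. Write $\xi^u$ for the spectral projection of $\xi$ onto the unstable subspace. Suppose that, whenever $y_n$ lies in some fixed neighbourhood of $y^*$,*
$$\|\xi_{n+1}\|\le c_1,\qquad \mathbb E(\|\xi^u_{n+1}\|\mid\mathcal F_n)\ge c_2>0 .$$
*Then $\mathbb P(y_n\to y^*)=0$.*

## 2 An algorithm with several timescales per player

Player $i$ has a temperature $\tau^i>0$ and a basis $(\phi^i_k)$ of $V_i$, whose elements we call *features*. The dual basis is $(\psi^i_k)$. The player stores a reference strategy $\pi^i_n$, initially of full support, and value estimates $Q^i_n=\sum_kw^i_{k,n}\phi^i_k$.

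The observed reward $R^i_n$ is the true reward plus an error. The errors are bounded, have mean zero, and are independent and identically distributed. They may be identically zero.

**Actor–critic algorithm**

At step $n\ge1$, player $i$ draws an action $a^i_n$ from $\sigma^i_n$ and updates as follows:
$$
\begin{aligned}
\sigma^i_n(a)&\propto\pi^i_n(a)\exp\big(Q^i_n(a)/\tau^i\big),\\
\pi^i_{n+1}&=(1-\lambda^i_n)\pi^i_n+\lambda^i_n\sigma^i_n,\\
w^i_{k,n+1}&=w^i_{k,n}+\mu^i_{k,n}\,\psi^i_k(a^i_n)\,\frac{R^i_n-Q^i_n(a^i_n)}{\sigma^i_n(a^i_n)} .
\end{aligned}\tag{1}
$$

For orthonormal features we have $\psi^i_k=\phi^i_k$, and the last line is the usual gradient update of a linear critic.

Let $\bar\mu_n$ be the largest of all the rates at step $n$. Every $\pi^i_n(a)$ is at least
$$\underline\pi_n=\min_{i,a}\ \pi^i_1(a)\prod_{l<n}(1-\lambda^i_l).$$
We assume:

**R1** *The rates are deterministic and positive, each sequence has infinite sum, and $\lambda^i_n<1$.*

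**R2** $\ \Sigma:=\sum_n\bar\mu_n^2/\underline\pi_n<\infty$.

**Proposition 3** *Almost surely, if $(Q_n,\pi_n)\to(Q,x)$, then $x$ is a Nash equilibrium, $\sigma_n\to x$ and $Q=\bar Q(x)$.*

**Proof** On this event $Q_n$ is bounded, so $\sigma^i_n(a)/\underline\pi_n$ is bounded away from zero. By **R2** the martingale part of each weight has finite predictable quadratic variation, and hence converges. By **R1** the limiting drifts must vanish. Thus $\sigma_n\to x$, $Q=\bar Q(x)$, and $Q^i$ is constant on the support of $x^i$. If an unused action $a$ had a larger value, then $\pi^i_n(a)$ would eventually increase, contradicting $\pi^i_n(a)\to0$. ∎

The *mean dynamics* of (1), for positive constant rates, are
$$
\dot w^i_k=\mu^i_k\,(\psi^i_k)^\top\big(\bar Q^i(\sigma)-Q^i\big),\qquad
\dot\pi^i=\lambda^i(\sigma^i-\pi^i).\tag{2}
$$
Against stationary opponents, $Q^i$ converges to the true action values under (2), and the probability of each inferior action tends to zero. This holds for all parameter values.

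Each Nash equilibrium $x$ gives a rest point $y^*=(\bar Q(x),x)$. We call $x$ *learnable* if $y^*$ is asymptotically stable for (2) for some features, temperatures and rates. Write $y_n=(Q_n,\pi_n)$.

Given an ordering of the features of all the players, call the rates *$\kappa$-separated* if two conditions hold. Each feature's rate is at most $\kappa$ times that of the preceding feature. The players have a common actor rate, which is at most $\kappa$ times the rate of the last feature.

**Theorem 4** *In almost every game, a Nash equilibrium $x$ is learnable if and only if it has index $+1$. More precisely:*

1. *If $x$ has index $-1$, then $y^*$ is linearly unstable for all features, temperatures and rates. If also $x$ is completely mixed, the errors have positive variance and all rates are constant multiples of $1/n$, then $\mathbb P(y_n\to y^*)=0$.*

2. *If $x$ has index $+1$, there are temperatures, features, an ordering of the features and constants $\kappa,C>0$ with the following properties. The features of every player with at least three actions are orthonormal. For all $\kappa$-separated constant rates, $y^*$ is exponentially stable for (2). If the rates in (1) are $\kappa$-separated at every step, then*
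$$\mathbb P(y_n\to y^*)\ge1-C\big(\|y_1-y^*\|^2+\Sigma\big).\tag{3}$$

Together with Theorem 1 this gives:

**Corollary 5** *In almost every game, more than half of the Nash equilibria are learnable.*

We now linearise (2) at a regular equilibrium. Put
$$K=\operatorname{diag}(H_i/\tau^i):V\to T,\qquad M=I-JK:V\to V,$$
and let $K_T$ be the restriction of $K$ to $T$.

The derivative of $\sigma$ with respect to $Q$ is $K$. Its derivative with respect to $\pi$ is the identity on $T$. For an unused action $a$ we have $d\sigma^i(a)=\eta^i_a\,d\pi^i(a)$, where
$$\eta^i_a=\exp\big((r^i(a,x^{-i})-r^i(x))/\tau^i\big)<1 .$$

Write the Jacobian of (2) as $-\Lambda\mathcal M$, where $\Lambda$ multiplies each weight and each strategy by its rate. The subspace $V\oplus T$ is invariant under $\mathcal M$. On the quotient, $\mathcal M$ is diagonal with entries $1-\eta^i_a>0$. On $V\oplus T$ it is
$$\begin{pmatrix}M&-J\\-K&0\end{pmatrix}.\tag{4}$$

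**Proof of Theorem 4, part 1** Multiply the second block column of (4) on the right by $K$ and subtract it from the first. This replaces $M$ by $I$, so the determinant of (4) is
$$\det(-KJ)=\det K_T\,\det(-G)<0 .$$
Hence $\det(sI+\Lambda\mathcal M)$ is negative at $s=0$ and positive for large $s$. The Jacobian therefore has a positive eigenvalue.

Suppose the additional hypotheses hold. Then (4) is all of $\mathcal M$. Its lower right block is zero, so a left eigenvector for the positive eigenvalue has a non-zero $Q$-component. Near $y^*$ the noise in (1) is bounded, and the independent errors make its covariance in the $Q$-coordinates uniformly positive definite. Theorem 2 applies. ∎

## 3 Local convergence on multiple timescales

The multiple-timescales theorem of [15] assumes that each fast subsystem has a globally attracting point. We need a local statement, on a neighbourhood that does not shrink as the timescales separate.

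**Lemma 6** *Let $f=(f_1,\dots,f_\ell)$ be a smooth vector field near $0$ in a product of $\ell$ Euclidean spaces, with $f(0)=0$. Suppose the pivots of $-Df(0)$ exist and are positive stable. Then there are smooth local coordinates $z$ with $z(0)=0$, and constants $\alpha,\kappa>0$, such that*
$$\nabla\|z\|^2\cdot\Lambda f\le-\alpha\gamma_\ell\|z\|^2$$
*on a fixed neighbourhood of $0$, for every $\Lambda=\operatorname{diag}(\gamma_1I,\dots,\gamma_\ell I)$ with $0<\gamma_{j+1}\le\kappa\gamma_j$.*

**Proof** Change coordinates linearly within each block so that every pivot has positive definite symmetric part. By the implicit function theorem, the equations $f_1=\dots=f_j=0$ locally determine $y_1,\dots,y_j$ as functions of $y_{>j}$. Let $h_j(y_{>j})$ be the resulting value of $y_j$, and put
$$z_j=y_j-h_j(y_{>j}).$$
Then $U(y)=Dz(y)$ is block upper triangular with identity diagonal blocks.

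The set $\{f_1=\dots=f_j=0\}$ is contained in $\{z_1=\dots=z_j=0\}$. Both are graphs over $y_{>j}$, so they coincide near $0$. Hence $f=-L(y)z$ for a smooth block lower triangular matrix $L$. Since $-Df(0)=L(0)U(0)$, the diagonal blocks of $L(0)$ are the pivots.

We have $(U^\top z)_j=z_j+O(\|z_{<j}\|)$ and $(Lz)_j=L_{jj}z_j+O(\|z_{<j}\|)$. So there are $\alpha,c>0$ such that, near $0$,
$$
-\tfrac12\nabla\|z\|^2\cdot\Lambda f
=\sum_j\gamma_j\,(U^\top z)_j\cdot(Lz)_j
\ge\sum_j\gamma_j\big(\alpha\|z_j\|^2-c\|z_{<j}\|^2\big).
$$
If $c\kappa/(1-\kappa)\le\alpha/2$, the last sum is at least $\frac\alpha2\sum_j\gamma_j\|z_j\|^2$. ∎

This reduces our problem to a condition on the matrix $M$.

**Proposition 7** *Let $x$ be a regular equilibrium of index $+1$. There is $\tau_0>0$ such that the following holds whenever all $\tau^i<\tau_0$. First, $\det M>0$. Second, suppose the matrix of $M$ in the ordered basis of features has positive leading principal minors. Then, for suitable $\kappa$ and $C$, the exponential stability and the bound (3) of Theorem 4 hold.*

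**Proof** We have $\det M=\det K_T\,\det(K_T^{-1}-G)$, which is positive at low temperatures.

Partition $\mathcal M$ into one block for each weight, followed by a single block for all the strategies. The pivots of the weights are positive by hypothesis. The last pivot preserves $T$ and acts on the quotient with eigenvalues $1-\eta^i_a$. On $T$ it equals
$$-KM^{-1}J=-(K_T^{-1}-G)^{-1}G,$$
which tends to $I$ as $\max_i\tau^i\to0$. So Lemma 6 applies at $y^*$ if $\tau_0$ is small, and exponential stability follows.

For the stochastic statement, fix a small $\rho>0$. Take a smooth function $W$ with bounded second derivatives that equals $\|z\|^2$ on the neighbourhood $\{\|z\|^2<\rho\}$ and is at least $\rho$ elsewhere. Let $\theta$ be the first $n$ with $W(y_n)\ge\rho$.

For $n<\theta$ the estimates $Q_n$ are bounded, so
$$\mathbb E(\|y_{n+1}-y_n\|^2\mid\mathcal F_n)
=O\Big(\bar\mu_n^2\sum_{i,a}1/\sigma^i_n(a)\Big)
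=O(\bar\mu_n^2/\underline\pi_n).$$
Write $\lambda_n$ for the common actor rate. By Taylor's theorem and Lemma 6, there is a constant $c$ for which
$$W(y_{n\wedge\theta})+\alpha\sum_{l<n\wedge\theta}\lambda_lW(y_l)+c\sum_{l\ge n}\bar\mu_l^2/\underline\pi_l$$
is a non-negative supermartingale. Therefore $\mathbb P(\theta<\infty)\le(W(y_1)+c\Sigma)/\rho$.

On $\{\theta=\infty\}$, almost surely $W(y_n)$ converges and $\sum_n\lambda_nW(y_n)<\infty$. By **R1** the limit is zero. This proves (3). ∎

## 4 Interleaving the timescales

It remains to choose features that make the leading minors of $M$ positive. The difficulty is that each feature must lie in the space $V_i$ of a single player.

### 4.1 A single player

Call a bilinear form *flexible* if it is not symmetric and its quadratic form takes both signs. This is an open condition. A product of two linearly independent functionals is flexible, and so is any form with a flexible restriction to a subspace.

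**Lemma 8** *A flexible form $B$ on $\mathbb R^n$ with $\det B>0$ has positive leading principal minors in some orthonormal basis.*

**Proof** The signs of the minors depend only on the nested subspaces spanned by the basis. By the Gram–Schmidt process it is therefore enough to find any basis. If $n=2$, begin the basis with a vector $u$ for which $B(u,u)>0$.

Let $n\ge3$. We claim that there is a vector $u_0$ with $B(u_0,u_0)=0$ for which $B(u_0,\cdot)$ and $B(\cdot,u_0)$ are independent. If not, every zero of the quadratic form lies in a real eigenspace of $B^{-1}B^\top$. That matrix is not scalar, since $B$ is neither symmetric nor antisymmetric. Its eigenspaces are thus proper, and at most one is a hyperplane because $n\ge3$. The complement of their union is dense. It is either connected or has two components exchanged by $y\mapsto-y$. The quadratic form has constant sign on this complement, which contradicts flexibility.

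The gradient of the quadratic form at $u_0$ is non-zero, so there are vectors $u\to u_0$ with $B(u,u)>0$. Fix a subspace $Y$ complementary to $u_0$. Eliminating $u$ leaves on $Y$ the form
$$B_u(y,y')=B(y,y')-\frac{B(y,u)B(u,y')}{B(u,u)},$$
which has positive determinant. As $u\to u_0$,
$$B(u,u)\,B_u(y,y')\to-B(y,u_0)B(u_0,y').$$
The two functionals vanish at $u_0$, so they remain independent on $Y$. Hence $B_u$ is flexible for $u$ near $u_0$, and induction completes the proof. ∎

### 4.2 Feedback through faster players

Let $x$ be regular with $T\ne0$. Since $G$ is invertible and has zero diagonal blocks, at least two players have $d_i\ge1$. Label these players $1,\dots,N'$ so that $d_1$ is largest. Write $K_i=H_i/\tau^i$.

For projections $\Pi_i$ of $V_i$, put $\Pi=\operatorname{diag}(\Pi_1,\dots,\Pi_k,0,\dots,0)$ and define
$$m(\Pi_1,\dots,\Pi_k)=\det(I-\Pi JK)=\det(I-K\Pi J).$$
If $\Pi$ is the sum of $\phi\psi^\top$ over the first $j$ features, this is the $j$th leading minor of $M$. It does not depend on the projections of players with $d_i=0$, because their $K_i$ vanish.

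Let $\Pi=(\Pi_1,\dots,\Pi_{k-1})$ satisfy $m(\Pi)\ne0$. The *feedback* to player $k$ is the map
$$E=J_{k,<k}\,(I-K_{<k}\Pi J_{<k,<k})^{-1}K_{<k}\Pi J_{<k,k}\ :\ T_k\to V_k .$$
It does not depend on $\tau^k$. Put $S=I-EH_k/\tau^k$. A Schur complement gives
$$m(\Pi,\Pi_k)=m(\Pi)\,\det\big(I-\Pi_k(I-S)\big),\tag{5}$$
and the last factor is the principal minor of $S$ selected by $\Pi_k$. In particular, if $\psi^\top\phi=1$ and $S$ is invertible, Cramer's rule gives
$$m(\Pi,\,I-\phi\psi^\top)=m(\Pi)\,\det S\ \ \psi^\top S^{-1}\phi .\tag{6}$$

Use subscripts $T$ and $Z$ for components in $V_k=T_k\oplus Z_k$. Suppose $E_T$ is invertible, and put
$$\Gamma=E_ZE_T^{-1}:T_k\to Z_k .$$
As $\tau^k\to0$,
$$S^{-1}=\begin{pmatrix}I-E_TH_k/\tau^k&0\\-E_ZH_k/\tau^k&I\end{pmatrix}^{-1}
\longrightarrow\begin{pmatrix}0&0\\-\Gamma&I\end{pmatrix}.$$
So for small $\tau^k$ the minor (6) has the same sign as
$$m(\Pi)\,\det(-E_T)\ \ \psi_Z^\top(\phi_Z-\Gamma\phi_T),\tag{7}$$
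provided this is non-zero.

Let $\Pi^\circ_1=I$. For $k\ge2$, let $\Pi^\circ_k=I-\phi\psi^\top$, where $\phi$ is the last feature of player $k$ and $\psi$ is its dual. Player $k$ will have to keep (7) positive in two environments at once:
$$\Pi'=(I,\dots,I,\Pi^\circ_{k-1}),\qquad\Pi''=(I,\dots,I,I).$$
These coincide when $k=2$. We mark the associated objects with one or two primes, and use the following condition.

**G(k)** *The numbers $m(\Pi')$, $m(\Pi'')$, $\det E'_T$ and $\det E''_T$ are non-zero. If $k=2$, then $\Gamma'\ne0$. If $k\ge3$, then $\Gamma'\ne\Gamma''$, and these two maps are linearly independent when $|A^k|\ge3$.*

**Lemma 9** *In almost every game, at every equilibrium and for $2\le k\le N'$, condition* **G(k)** *holds for a dense set of values of $(\tau^1,\dots,\tau^{k-1},\Pi^\circ_{k-1})$. This remains true if $\Pi^\circ_{k-1}$ is restricted to be an orthogonal projection.*

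**Proof** Fix the supports and a joint strategy $x$ having them. For $k\ge3$ write $\Pi^\circ_{k-1}=I-\phi\psi^\top/\psi^\top\phi$. After clearing denominators, **G(k)** says that a certain polynomial in $J$, the $1/\tau^i$, $\phi$ and $\psi$ is non-zero. We show that this polynomial is not identically zero, even when $\psi=\phi$.

Set all blocks of $J$ among players $1,\dots,k-1$ to zero. Then $m(\Pi)=1$ and
$$E=\sum_{j<k}J_{kj}K_j\Pi_jJ_{jk}.$$
Since $d_k\le d_1$, we may let $J_{1k}$ inject $T_k$ into $T_1$. By choice of $J_{k1}$ the term $j=1$ is then arbitrary. Give it components $(I,\Gamma_0)$ with $\Gamma_0\ne0$. This settles the case $k=2$.

For $k\ge3$, make the terms with $1<j<k-1$ vanish. Take $\psi=\phi=u+\nu$ with non-zero $u\in T_{k-1}$ and $\nu\in Z_{k-1}$. Then
$$K_{k-1}\nu=0,\qquad K_{k-1}\Pi^\circ_{k-1}\nu\ne0 .$$
Let $J_{k-1,k}$ have range $\mathbb R\nu$. Let $J_{k,k-1}$ take values in $Z_k$ without annihilating $K_{k-1}\Pi^\circ_{k-1}\nu$. We obtain $\Gamma''=\Gamma_0$ and $\Gamma'=\Gamma_0+\Gamma_1$ with $\Gamma_1\ne0$. If $|A^k|\ge3$, the maps $T_k\to Z_k$ form a space of dimension $d_k(|A^k|-d_k)\ge2$, so $\Gamma_0$ can be chosen independent of $\Gamma_1$.

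It follows that, for each $x$, the polynomial is non-zero as a function of the learning parameters unless $J$ lies in a null set $\mathcal N_x$. Outside $\mathcal N_x$ the required density holds.

We must now pass from a fixed $x$ to the equilibria of a game $r$. For fixed $x$, the linear map from $r$ to the off-diagonal blocks of $J$ is onto, as sums of pairwise interactions show. By Fubini's theorem, for almost every $r$ the set
$$X_r=\{x:J(r,x)\in\mathcal N_x\}$$
is null among the strategies with the given supports.

For $b\in V$, let $r+b$ be the game with rewards $r^i(\underline a)+b^i(a^i)$. It has the same $J$ as $r$. If $x$ is an equilibrium of $r+b$, then $b=\zeta-\bar Q(x)$ for some $\zeta\in\bigoplus_iZ_i$. The map $(x,\zeta)\mapsto\zeta-\bar Q(x)$ is smooth between spaces of equal dimension, so it sends null sets to null sets. Thus, for almost every $r$ and $b$, no equilibrium of $r+b$ lies in $X_r$.

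The exceptional set of games is semialgebraic, hence measurable, and is therefore null by translation invariance. There are only finitely many choices of supports. ∎

### 4.3 The construction

**Proposition 10** *In almost every game, every equilibrium of index $+1$ admits temperatures below $\tau_0$ and ordered features for which all leading principal minors of $M$ are positive. Players with at least three actions can be given orthonormal features.*

**Proof** If $T=0$, then $M=I$. Otherwise, for $2\le k\le N'$, let $\mathsf b_k$ denote the last feature of player $k$ and $\mathsf a_k$ the list of that player's other features. The features of player 1 come first. They are followed by
$$\mathsf a_2;\quad\mathsf a_3,\mathsf b_2;\quad\mathsf a_4,\mathsf b_3;\quad\dots;\quad\mathsf a_{N'},\mathsf b_{N'-1};\quad\mathsf b_{N'},$$
and finally by the features of the players with $d_i=0$.

Give player 1, and each player with $d_i=0$, any orthonormal features and any temperature below $\tau_0$. The minors involving only player 1 equal $1$, since $J_{11}=0$.

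Suppose the parameters of players $1,\dots,k-1$ have been chosen so that all minors up to and including $m(\Pi')$ are positive. These inequalities are open. By Lemma 9 we may therefore perturb the parameters, preserving orthonormality where required, so that **G(k)** also holds.

We choose the last feature $\phi$ of player $k$ and its dual $\psi$ so that (7) is positive for both $\Pi'$ and $\Pi''$. For $k=2$ this is a single requirement.

*Case $|A^k|=2$.* Here $T_k$ and $Z_k$ are lines, and $\Gamma'\ne\Gamma''$ if $k\ge3$. We can therefore choose $\phi$, with $\phi_T\ne0$, so that $\phi_Z-\Gamma'\phi_T$ and $\phi_Z-\Gamma''\phi_T$ have the required signs. Put $\psi_Z=1$ and choose $\psi_T$ so that $\psi^\top\phi=1$. Let $\mathsf a_k$ be any non-zero vector in $\psi^\perp$. For small $\tau^k$, the new minors $m(\Pi',\Pi^\circ_k)$ and $m(\Pi'',\Pi^\circ_k)$ are positive.

*Case $|A^k|\ge3$.* We first find $u\in T_k$ and $\nu\in Z_k$ for which $-\nu^\top\Gamma'u$ and $-\nu^\top\Gamma''u$ have the required signs. For $k=2$ this needs only $\Gamma'\ne0$.

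For $k\ge3$, either $\Gamma'u$ and $\Gamma''u$ are independent for some $u$, or $\nu^\top\Gamma'$ and $\nu^\top\Gamma''$ are independent for some $\nu$. Otherwise the ratio $\nu^\top\Gamma'u/\nu^\top\Gamma''u$ would be locally constant in each variable, making $\Gamma'$ a multiple of $\Gamma''$. In either event the other vector can be chosen to give any pair of signs.

The suitable pairs $(u,\nu)$ thus form a non-empty open set. Take
$$\psi=\phi=\frac{u+\epsilon\nu}{\|u+\epsilon\nu\|}.$$
The last factor of (7) is a positive multiple of $\epsilon\|\nu\|^2-\nu^\top\Gamma u$. So (7) is positive in both environments for small $\epsilon>0$.

Next we arrange that the form $B(y,y')=y^\top E'H_ky'$ is flexible on $\phi^\perp$. Note that $E'_Z\ne0$, because $\Gamma'\ne0$.

- If $d_k=1$, then $B(y,y')$ is a non-zero multiple of $(y^\top E'u)(u^\top y')$. Since $\dim Z_k\ge2$, we may perturb $\nu$ so that it is not parallel to $E'_Zu$. Then $u$, $E'u$ and $\phi$ are independent, so the two factors are independent on $\phi^\perp$.

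- If $d_k\ge2$, we may perturb $u$ so that $E'_ZH_ky\ne0$ for some $y\in T_k\cap u^\perp$. Choose $\zeta\in Z_k$ with $B(\zeta,y)\ne0$. Since $B(\cdot,\zeta)=0$, the form is flexible on the span of $y$ and $\zeta$. It is therefore flexible on $u^\perp$, and hence on $\phi^\perp$ for small $\epsilon$.

Now fix $\phi$ and take $\tau^k$ small. Then $m(\Pi',\Pi^\circ_k)$ and $m(\Pi'',\Pi^\circ_k)$ are positive. The form $y^\top S'y'$ is flexible on $\phi^\perp$, because $\tau^kS'\to-E'H_k$. By (5), its determinant on $\phi^\perp$ is
$$m(\Pi',\Pi^\circ_k)/m(\Pi')>0 .$$
Let $\mathsf a_k$ be the orthonormal basis of $\phi^\perp$ given by Lemma 8. By (5) again, every minor formed while adding $\mathsf a_k$ is positive.

In both cases, adding $\mathsf b_{k-1}$ when $k\ge3$ produces the positive minor $m(\Pi'',\Pi^\circ_k)$. This completes the induction step.

After step $N'$, adding $\mathsf b_{N'}$ produces $\det M$, and the remaining features leave this value unchanged. It is positive by Proposition 7. ∎

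Propositions 7 and 10 prove part 2 of Theorem 4.

Leslie and Collins suggested that players could separate their timescales without communicating, by drawing decay exponents at random. The same device removes all knowledge of the game from our algorithm.

Let each player independently draw features, a temperature, an initial state $(Q^i_1,\pi^i_1)$ and a positive integer $n^i$, all from laws of full support. Players with at least three actions may draw from the orthonormal bases only. Let each player also draw independent exponents $\rho^i_k$ uniformly from $(0.6,1)$, and use the rates
$$\mu^i_{k,n}=(n+n^i)^{-\rho^i_k},\qquad\lambda^i_n=\frac1{10(n+n^i)} .$$

**Corollary 11** *In almost every game, this randomised algorithm converges with positive probability to each Nash equilibrium of index $+1$. Almost surely, if it converges, the limit is a Nash equilibrium.*

**Proof** The inequality $1-1/(10l)\ge(1-1/l)^{1/10}$ gives
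$$\prod_{l<n}(1-\lambda^i_l)\ge\Big(\frac{n^i}{n+n^i}\Big)^{1/10}.$$
So **R1** and **R2** hold conditionally on the draws, and Proposition 3 gives the second statement.

The conclusion of Proposition 10 is open in the features and temperatures. With positive probability it holds for the drawn parameters and the exponents increase along its ordering. Condition on such draws.

If all the $n^i$ equal a sufficiently large $n_0$, the rates are $\kappa$-separated at every step, and $\Sigma\le10\,n_0^{-1/5}/\underline\pi_1$. For large $n_0$ the bound (3) is thus positive on a non-empty open set of initial states. These further draws also have positive probability. ∎

## 5 Two-player games

For two players, the smoothing functions can do the work of the features. This leads to a classification for the original dynamics of [15] in which regularity is the only assumption on the equilibrium.

The smooth best response $\beta^i$ maximises $r^i(\pi^i,\pi^{-i})+\tau v^i(\pi^i)$, and the fixed points of $\beta$ are the *Nash distributions*. Call $v^i$ *admissible* if
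$$v^i(\pi)=-\delta_i\sum_a\pi(a)\log\pi(a)+g^i(\pi),$$
where $\delta_i>0$ and $g^i$ is smooth and concave near the simplex. When player 2 is the faster, the algorithm of [15] tracks
$$\dot\pi^1=\beta^1(\beta^2(\pi^1))-\pi^1 .\tag{8}$$

A regular equilibrium $x$ has non-zero index, so it is the limit of Nash distributions $x_\tau$ as $\tau\to0$ (see [17]). Say that $x$ is of *partnership type* if $T\ne0$ and $G_{21}=c\,G_{12}^\top$ for some $c>0$. This means that the game restricted to the supports is a rescaled partnership game.

**Theorem 12 (Sourour [22])** *Let $X$ be a real invertible $d\times d$ matrix that is not scalar. If real numbers $b_j,c_j$ satisfy $\prod_{j=1}^db_jc_j=\det X$, then $X=X_1X_2$ for real matrices $X_1$ and $X_2$ with eigenvalues $(b_j)$ and $(c_j)$ respectively.*

**Theorem 13** *Let $x$ be a regular equilibrium of a two-player game. If $x$ has index $+1$ and is not of partnership type, there are admissible smoothing functions for which $x_\tau$ is linearly stable under (8) for all small $\tau$. Otherwise $x_\tau$ is linearly unstable for all small $\tau$, whichever admissible smoothing functions are used.*

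**Proof** Regularity gives $d_1=d_2=d$. The first-order conditions show that actions unused in $x$ have probability $O(e^{-c/\tau})$ in $x_\tau$. Differentiating these conditions with respect to the action values gives
$$\tau D\beta^i=(\delta_iI-H\nabla^2g^i)^{-1}H,\qquad H=\operatorname{diag}(x^i_\tau)-x^i_\tau(x^i_\tau)^\top .$$

Up to an error $O(e^{-c/\tau})$, this is a symmetric matrix with range $T_i$. It converges to the inverse $Y_i$ of the form $-\nabla^2v^i(x^i)$ on $T_i$. Eigenvalues are Hölder continuous on bounded sets of matrices. Hence $D(\beta^1\circ\beta^2)$ has $d$ eigenvalues $\tau^{-2}(\zeta_j+o(1))$, where the $\zeta_j$ are the eigenvalues of $Y_1G_{12}Y_2G_{21}$, and its other eigenvalues tend to zero. This settles the case $d=0$.

Every pair of positive definite matrices $Y_1,Y_2$ can be realised, by taking $\delta_i$ small and $g^i$ quadratic. Write
$$Y_1G_{12}Y_2G_{21}=-Y_1Y_2'X,\qquad Y_2'=G_{12}Y_2G_{12}^\top,\qquad X=-(G_{12}^\top)^{-1}G_{21}.$$
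The matrix $Y_2'$ is again an arbitrary positive definite matrix, and the sign of $\det X$ is the index.

If $\det X<0$, then $Y_1Y_2'X$ has a negative eigenvalue. The same holds if $x$ is of partnership type, since $X$ is then a negative scalar. In both cases some $\zeta_j$ is positive, and $x_\tau$ is unstable.

In the remaining cases we can write $X=X_1X_2$, where each factor has distinct positive eigenvalues. This follows from Theorem 12, or directly when $X$ is a positive scalar. Diagonalising $X_1^{-1}$ gives
$$X_1^{-1}=PDP^{-1}=(PDP^\top)(PP^\top)^{-1}.$$
Take $Y_1=PDP^\top$ and $Y_2'=(PP^\top)^{-1}$. Then the $\zeta_j$ are the eigenvalues of $-X_2$, so $x_\tau$ is stable. ∎

In the stable case the $\zeta_j$ are distinct, so the large eigenvalues remain real and negative for small $\tau$. Each eigenvalue $\zeta$ of $D(\beta^1\circ\beta^2)$ contributes eigenvalues $-1\pm\sqrt\zeta$ to the smooth best response dynamics with equal rates. Theorem 13 therefore holds for those dynamics as well.

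## 6 Some difficult games

### 6.1 The Shapley game and matching pennies

The two examples of [15] have special structure, but Proposition 7 applies to them directly. Each has a unique equilibrium, which is regular and has index $+1$.

In $N$-player matching pennies the players influence one another around a single cycle. Hence $m=1$ as long as $K_i\Pi_i=0$ for some player $i$. Take the players one after another, and let the first feature of the last player be constant. Every leading minor of $M$ is then $1$, except the last, which is $\det M>0$.

In the Shapley game, put all the features of player 1 first. The feedback to player 2 is a positive multiple of a rotation of $T_2$ through $120^\circ$, and $H_2$ is scalar on $T_2$. So $S$ has positive definite symmetric part, and its minors are positive in every orthonormal basis.

In both games, therefore, (1) converges locally to the exact equilibrium at a fixed low temperature.

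### 6.2 A four-player coordination game

Let four players choose $a^i\in\{-1,1\}$, with rewards
$$r^i(\underline a)=a^i\sum_{j\ne i}c_{ij}a^j .$$
Take $c_{12}=c_{21}=c_{34}=c_{43}=1$ and all other $c_{ij}=\frac14$. At the uniform equilibrium, the eigenvalues of $G$ are a positive multiple of $\frac32,\frac12,-1,-1$. The index is $+1$. Every nearby game has a nearby equilibrium of index $+1$ at which $G$ has positive off-diagonal entries.

Suppose each player uses a single rate $\mu^i$ for all their weights. By (4), a number $s>0$ is an eigenvalue of the linearised dynamics whenever $\operatorname{diag}(\chi_i(s))\,G$ has eigenvalue $1$, where
$$\chi_i(s)=k_i\,\frac{\mu^i}{s+\mu^i}\Big(1+\frac{\lambda^i}{s}\Big)$$
and $k_i>0$ is the value of $K_i$ on $T_i$. The Perron root of this matrix passes continuously from $\infty$ to $0$ as $s$ increases. So the equilibrium is unstable for all temperatures and all such rates.

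The same argument applies to the dynamics $\dot\pi^i=\lambda^i(\beta^i-\pi^i)$ at low temperature. There $\chi_i(s)=k_i\lambda^i/(s+\lambda^i)$, where the slopes $k_i$ of the smooth best responses are large. Both statements are instances of the instability of mixed equilibria under strategic complementarity [6].

By Theorem 4, the equilibrium is nevertheless learnable in almost every nearby game. Several timescales within a player's critic are therefore essential to the theorem.

Finally, replace the coefficients $\frac14$ by $0$. The index is still $+1$, but (2) splits into two independent two-player systems, each at an equilibrium of index $-1$. The words "almost every" cannot be removed from Theorem 4.

## 7 Conclusion

In almost every game, the index is the only obstacle to local convergence of the actor–critic algorithm (1). For two players the same is true of the original dynamics of Leslie and Collins, once the smoothing functions may vary, and the only regular exceptions are the equilibria of partnership type.

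Three points are left open. We have proved convergence with probability zero only for completely mixed equilibria of index $-1$, under the hypotheses of Theorem 4; for the others we have proved linear instability. We do not know whether players with two actions can always use orthonormal features. We also give no useful lower bound on the basin of attraction, or on the probability that randomly drawn features succeed.
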